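# 1 The Bandwidth of a Metric and the Price of Invariance

Claude

*Autonomous unpublished manuscript*

We ask (1) how rapidly a Mercer kernel must oscillate if it is to induce a prescribed Riemannian metric on the data; and (2) what it costs to make a kernel nearly invariant by prescribing a metric in which the symmetry directions are very short. For periodic data, we show that the bandwidth required by a smooth metric is determined by two numbers, up to an arbitrarily small power of the condition number. One is the relative rate of change of the metric. The other compares the circulation of the rows of the metric around a loop with the squared length of the loop. As a consequence, shrinking the symmetry directions to length $\epsilon$ requires bandwidth $\epsilon^{-2+o(1)}$ if the symmetries are not closed under commutators. If they are closed and the rank is constant, or if the data are two-dimensional, bandwidth $\epsilon^{-1-o(1)}$ suffices. A detailed example shows that every rational exponent between these two occurs. Part 1 treats general metrics, and Part 2 treats invariance.

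# Part 1: The Bandwidth of a Metric

## 1.1 Overview

A kernel $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ generates the metric $g_\Phi(v,v)=\|\partial_v\Phi\|^2$. Burges (1999) proposed choosing the metric first and then solving for the kernel, and noted that a solution exists by the theorem of Nash (1956). He also remarked that one might seek invariance by bringing a pattern close to its transforms in the induced geometry, although he went on to impose exact invariance instead. Taken together, these proposals lead to nearly degenerate metrics. For such a metric, every solution may oscillate very rapidly. We determine how rapidly.

The closest earlier work is of two kinds. Wang and Zhu (2015) use the method of Günther (1989) to correct the heat kernel embedding of Bérard et al. (1994) to an exact isometry, below a threshold scale which depends on the metric. They do not identify the scale that is necessary. For constant metrics our question becomes one about integer vectors, and Tropp (2015) gives a worst-case bound in terms of the condition number. We know of no earlier result with matching upper and lower bounds for each variable metric. The lower bounds below are elementary; the main result is that they can be attained.

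The data lie in the torus $\mathbf R^n/2\pi\mathbf Z^n$, and metrics are identified with their matrices. Complex feature spaces are regarded as real ones. Constants $C,c>0$ may depend on $n$, on orders of derivatives, and on exponents declared fixed. In Part 1 they depend neither on $\epsilon$ nor on the metric. A quantity is *negligible* if it is $O(\epsilon^j)$ for every $j$. We write $L=\log(1/\epsilon)$.

## 1.2 Two Measures of Bandwidth

A function has *degree* at most $N$ if its Fourier frequencies $m$ satisfy $|m|\le N$. Let $D(g)$ be the least degree of a feature map $\Phi$ with $g_\Phi=g$. This measure applies to finite Fourier sums, such as the Dirichlet kernel.

For an arbitrary $C^2$ immersion into a Hilbert space, define

$$\Lambda(\Phi)=\sup_{x,\ |u|=1,\ v\ne0}\frac{\|\partial_u\partial_v\Phi(x)\|}{\|\partial_v\Phi(x)\|}.\tag{1.1}$$

Here and below, $u$ and $v$ are constant vectors. This quantity depends on $\Phi$ only through the kernel. For a Gaussian kernel of width $\sigma$ on $\mathbf R^n$, it equals $\sqrt3/\sigma$. Let $\Lambda(g)$ be the infimum of $\Lambda(\Phi)$ over all $\Phi$ with $g_\Phi=g$.

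## 1.3 Circulation

Let $h$ be a metric. Write $|v|_h$ for the length of a vector, $\ell_h(c)$ for the length of a curve, and $|A|_h$ for the pointwise operator norm of a one-form $A$, which may be vector valued. Put

$$\|A\|_h=\sup_x|A|_h,\qquad [A]_h=\sup_c\frac{|\oint_cA|}{\ell_h(c)^2}.\tag{1.2}$$

The second supremum is over all piecewise smooth loops, contractible or not. We will use three elementary facts:

$$|dA(v,w)|\le16\,[A]_h\,|v|_h|w|_h,\tag{1.3}$$

$$[\langle p,dq\rangle]_h\le\|dp\|_h\|dq\|_h,\qquad [fA]_h\le\|f\|_\infty[A]_h+\|df\|_h\|A\|_h,\tag{1.4}$$

$$[A]_h\le Ca^{-2}\|A\|_{C^1}\quad\text{if }h\ge a^2I.\tag{1.5}$$

For (1.3), integrate around small parallelograms with equal sides. For (1.4), subtract from $p$ or $f$ its value at a point of the loop. For (1.5), subtract a constant form if the Euclidean length of the loop is less than 1, and use the supremum of $A$ otherwise.

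**Definition 1.1** The *variation* and the *circulation* of a metric $g$ are

$$\gamma(g)=\sup_{x,\ |u|=1,\ v\ne0}\frac{|\partial_ug(v,v)|}{g(v,v)},\qquad \Omega(g)=\sup_{|u|=1}\,[g(u,\cdot)]_g.\tag{1.6}$$

None of $D,\Lambda,\gamma,\Omega$ changes when $g$ is multiplied by a constant.

**Proposition 1.1** If $g_\Phi=g$, then $\gamma(g)\le2\Lambda(\Phi)$ and $\Omega(g)\le\Lambda(\Phi)$.

**Proof** The first bound follows by differentiating $\|\partial_v\Phi\|^2$. For the second, apply (1.4) to $g(u,\cdot)=\langle\partial_u\Phi,d\Phi\rangle$. ■

These two obstructions turn out to be essentially the only ones.

**Theorem 1.1** For every $n$ and $\eta>0$ there are $C$ and $j_0$ with the following property. Let $0<\epsilon\le1/2$ and $1\le\nu\le1/\epsilon$. Let $g$ be a smooth metric with $\epsilon^2I\le g\le I$ and $\|\partial^\alpha g\|_\infty\le\nu^{|\alpha|}$ for $|\alpha|\le j_0$. Then, writing $\gamma=\gamma(g)$ and $\Omega=\Omega(g)$,

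$$\tfrac13(\gamma+\Omega)\ \le\ \Lambda(g)\ \le\ C\epsilon^{-\eta}(\nu+\gamma+\Omega).\tag{1.7}$$

If $g$ has degree at most $\nu$, then also

$$C^{-1}\Omega-\epsilon^{-\eta}\gamma\ \le\ D(g)\ \le\ C\epsilon^{-\eta}(\nu+\gamma+\Omega).\tag{1.8}$$

We give two examples before the proof. In examples we ignore the constant factor needed to make $g\le I$.

**Constant Metrics:** Averaging over the torus shows that $D(g)$ is the least $N$ for which $g$ is a nonnegative combination of matrices $mm^T$, with $m\in\mathbf Z^n$ and $|m|\le N$. Tropp's theorem gives $D(g)\le C/\epsilon$. Here

$$\gamma=0,\qquad \Omega=\max_{m\neq0}\frac{|gm|}{2\pi|m|_g^2}.$$

Take $g=(dx_1+\sqrt2\,dx_2)^2+\epsilon^2I$. Since $|m_1+\sqrt2m_2|\ge c/|m|$, we have $|m|_g^2\ge c\epsilon$, and so $\Omega\le C\epsilon^{-1/2}$. Continued fraction convergents with $|m|$ of order $\epsilon^{-1/2}$ attain this order. Hence $D(g)=\epsilon^{-1/2+o(1)}$. All the Christoffel symbols vanish here, so infinitesimal loops would not suffice in (1.6).

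**A Gradient:** Let $g=d\phi^2+\epsilon^2I$, with $\phi=\sin x_1+\sin x_2$. Then $D(g)=1$, whereas (1.3) gives $\Omega\ge c/\epsilon$. Thus the lower bound in (1.8) needs a term involving $\gamma$.

## 1.4 Smoothing and Small Corrections

Fix a real Schwartz function $\rho$ whose Fourier transform equals 1 on the unit ball and vanishes outside the ball of radius 2. Put

$$P_Nf(x)=\int\rho(t)f(x-t/N)\,dt.$$

Then $P_Nf$ has degree at most $2N$, and equals $f$ if $f$ has degree at most $N$. The higher moments of $\rho$ vanish, so Taylor's formula gives

$$\|f-P_Nf\|_\infty\le C_jN^{-j}\|\nabla^jf\|_\infty.\tag{1.9}$$

We need Bernstein's inequality in the norms (1.2).

**Lemma 1.1** Fix $b,\beta>0$. Suppose that $\epsilon^bI\le h\le\epsilon^{-b}I$ and $N\ge\epsilon^{-\beta}\gamma(h)$. Then $P_N$ increases $\|\cdot\|_h$ and $[\cdot]_h$ by at most a constant factor. If $\deg A\le N$, then $\|\partial^\alpha A\|_h\le CN^{|\alpha|}\|A\|_h$. If $\deg h\le N$, then $\pm\partial^\alpha h\le CN^{|\alpha|}h$.

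**Proof** Translation by $t/N$ changes $h$-lengths by a factor of at most

$$\min\left(e^{\epsilon^\beta|t|/2},\ \epsilon^{-b}\right)\le2(1+|t|)^{b/\beta}.$$

The square of this factor is integrable against $|\rho|$ and against each $|\partial^\alpha\rho|$. Apply this to the integral defining $P_N$, putting all derivatives on $\rho$. ■

If $g_\Phi=g$, the lemma applied to $d\Phi$ gives $\Lambda(\Phi)\le C\max(\deg\Phi,\epsilon^{-\eta}\gamma)$. Together with Proposition 1.1, this proves both lower bounds in Theorem 1.1.

Metrics add when feature maps are concatenated. This lets us absorb a sufficiently small error.

**Lemma 1.2** There is $c>0$ such that, if $R$ is a smooth symmetric tensor with $\|R\|_{C^{n+5}}\le c$, then $I+R=g_\Phi$ for a smooth $\Phi$ with $\|\nabla^2\Phi\|_\infty\le C$. If $R$ has finite degree, then $\deg\Phi\le\deg R+2$.

**Proof** For $a,m\in\mathbf Z^n$ and $|z|=1$, the map $(1+ze^{im\cdot x})(e^{ia\cdot x},e^{-ia\cdot x})$ has metric

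$$4\,\mathrm{Re}(ze^{im\cdot x})\,aa^T+4aa^T+2mm^T.$$

The matrices $aa^T$ with $a=e_i$ or $a=e_i+e_j$, $i<j$, span the symmetric matrices. By Fourier expansion, $R$ is therefore a sum of terms $4w_{am}\mathrm{Re}(z_{am}e^{im\cdot x})aa^T$, where $w_{am}\ge0$ and

$$\sum w_{am}(1+|m|)^4\le C\|R\|_{C^{n+5}}.$$

Concatenate the corresponding maps, multiplied by $\sqrt{w_{am}}$. The resulting metric is $R+R_0$, with $R_0$ small and constant. The matrix $I-R_0$ is diagonally dominant, so it is a nonnegative combination of the matrices $aa^T$ with $a=e_i$ or $e_i\pm e_j$. These are the metrics of the maps $e^{ia\cdot x}$. ■

## 1.5 From Metric to Wave Packets

The central step generates $g$ up to an error which is itself a metric of low bandwidth. A parameter $k$ reduces the size of this error without increasing its degree.

**Proposition 1.2** Fix $0<\eta<1$ and $M\ge1$, and let $\epsilon$ be sufficiently small. Suppose that $\epsilon^3I\le g\le I$, and that $\deg g$, $\gamma(g)$ and $\Omega(g)$ are at most $\mu$, where $1\le\mu\le\epsilon^{-5}$. For $1\le k\le1/\epsilon$, there are maps $F$ and $\Phi$ with

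$$\deg F\le\epsilon^{-\eta}\mu,\qquad\|dF\|_g\le\epsilon^{-\eta},\qquad\deg\Phi\le\epsilon^{-\eta}k\mu,$$

$$\|g_\Phi-g-k^{-1}g_F\|_\infty\le\epsilon^M.\tag{1.10}$$

The proof occupies the rest of this Section.

### 1.5.1 Splitting the Metric into Levels

Put $\delta=\epsilon^{\eta/16}$. Enlarge the torus by the factor $\lambda=\mu\delta^{-2}$, and replace $g(x)$ by $g(x/\lambda)$. Then

$$\deg g,\ \gamma(g),\ \Omega(g)\le\delta^2.\tag{1.11}$$

A map $\Phi$ on the large torus gives the map $\Phi(\lambda x)/\lambda$ on the original one, and its degree is multiplied by $\lambda$.

For a *level* $\tau>0$, define a metric and its rows by

$$h_\tau=g(g+\tau^2I)^{-1},\qquad\theta_{\tau,i}=h_\tau(e_i,\cdot).$$

The metric $\tau^2h_\tau$ is the deformation of Cheeger (1973), applied to translations, which here need not be isometries. We abbreviate the norms (1.2) for $h_\tau$ to $\|\cdot\|_\tau$ and $[\cdot]_\tau$. For $\sigma\le\tau$,

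$$h_\tau\le I,\qquad\tau^2h_\tau\le g,\qquad h_\tau\le h_\sigma\le(\tau/\sigma)^2h_\tau,\qquad\gamma(h_\tau)\le\gamma(g).\tag{1.12}$$

The last inequality holds because $h_\tau^{-1}=I+\tau^2g^{-1}$, and $\gamma$ is unchanged by matrix inversion.

The derivative of $\tau^2h_\tau$ with respect to $\tau$ is $2\tau h_\tau^2$. Hence

$$g=\int_0^\infty\sum_i\tau^2\theta_{\tau,i}^2\ \frac{2\,d\tau}{\tau}.$$

Restricting the integral to $[\epsilon^M,\epsilon^{-M}]$ changes it by at most $2\epsilon^{2M}$. A sufficiently fine Riemann sum then gives

$$g=\sum_aw_a\tau_a^2\theta_a^2+O(\epsilon^{2M}),\qquad w_a\ge0,\qquad\sum_aw_a\le CL,\tag{1.13}$$

where $\theta_a$ is a row at level $\tau_a$.

**Definition 1.2** A *factorization of size $Q$ at level $\tau$* of a one-form is an expression of it as $\langle p,dq\rangle$, where $p,q$ take values in a Hilbert space and

$$\deg p,\ \deg q,\ \|p\|_\infty,\ \|dp\|_\tau,\ \|dq\|_\tau\le Q.$$

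By (1.4), a factorization bounds circulation. We need a converse.

**Proposition 1.3** Assume (1.11), with $\epsilon$ sufficiently small. For $\epsilon^M\le\tau\le\epsilon^{-M}$, each $\theta_{\tau,i}$ is uniformly within $\epsilon^{4M}$ of a form which has a factorization of size $\delta^{-6}$ at level $\tau$.

We defer the proof to the Appendix. Without estimates, such representations go back to the universal connections of Narasimhan and Ramanan (1961). For inequalities in the easy direction, which bound the holonomy of such a connection by the length of a loop, see Pai and Zhang (2025).

### 1.5.2 The Square of a Factorized Form

Let $\langle p,dq\rangle$ be one of these factorizations, and put $Q=\delta^{-6}$. Since $p$ and $q$ have finite degree, they take values in some $\mathbf R^l$. Define $\Psi(x)\in L^2(\mathbf R^l)$ by

$$\Psi(x)(y)=\pi^{-l/4}e^S,\qquad S=-\tfrac12|Y|^2-i\sqrt k\,p(x)\cdot Y,\qquad Y=y-\sqrt k\,q(x).$$

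This is a family of coherent states, whose geometry is classical (Provost and Vallée, 1980). It plays the role of the spiral of Nash (1954) for a form which is not closed. Differentiating in $x$,

$$dS=ik\langle p,dq\rangle+\sqrt k\,Y\cdot(dq-i\,dp).$$

Under the density $|\Psi|^2$, the vector $Y$ is Gaussian with mean zero and covariance $I/2$. Therefore

$$g_{\Psi/k}=\langle p,dq\rangle^2+\frac1{2k}(g_p+g_q).\tag{1.14}$$

Since $h_\tau\le I$, the ordinary Bernstein inequality gives $\|\partial^\alpha p\|_\infty\le Q^{|\alpha|+1}$, and $\|\partial^\alpha q\|_\infty\le Q^{|\alpha|}$ for $\alpha\ne0$. Thus each $\partial^\alpha S$ with $\alpha\neq0$ has the form $\xi_0+\xi\cdot Y$, where $|\xi_0|+|\xi|\le C(kQ^2)^{|\alpha|}$. The moments of $\xi\cdot Y$ are bounded in terms of $|\xi|$, independently of $l$. Hence

$$\|\partial^\alpha\Psi\|_\infty\le C(kQ^2)^{|\alpha|}.$$

By (1.9), replacing $\Psi$ by $P_N\Psi$, with $N=kQ^2/\delta$, makes a negligible change in $C^1$.

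Do this for every term of (1.13), and set

$$\Phi=\bigoplus_a\frac{\sqrt{w_a}\,\tau_a}{k}P_N\Psi_a,\qquad F=\bigoplus_a\sqrt{w_a/2}\ \tau_a\,(p_a,q_a).$$

By (1.13) and (1.14), the left side of (1.10) is $O(L\epsilon^{2M})$. The inequality $\tau^2h_\tau\le g$ gives $\|dF\|_g\le C\sqrt L\,Q\le\delta^{-7}$. On the original torus, $F$ has degree at most $\mu\delta^{-8}$, and $\Phi$ has degree at most $2k\mu\delta^{-15}$. This proves Proposition 1.2. ■

## 1.6 Removing the Error

We now prove the upper bounds in Theorem 1.1. We cancel the error by a finite iteration at nearly fixed frequency, in the spirit of Källén (1978).

The hypotheses remain true when $\epsilon$ is decreased, so we may assume that it is small. Put

$$\beta=\min(\eta,1)/5,\qquad M=4(n+5)+3,\qquad\mu=\nu+\gamma+\Omega.$$

The hypotheses and (1.5) give $\mu\le C\epsilon^{-3}$. Let $N=\epsilon^{-\beta}\nu$. If $j_0$ is large enough, (1.9) gives $\|g-P_Ng\|_{C^{n+5}}\le\epsilon^M$. Reserve a little of the metric for Lemma 1.2 by setting

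$$g_0=P_Ng-\tfrac12\epsilon^2I.$$

Then $g/3\le g_0\le g$. Using (1.5) for the subtracted terms, we see that the degree, variation and circulation of $g_0$ are at most $\mu_0=2\epsilon^{-\beta}\mu$.

Put

$$s=\epsilon^\beta,\qquad k=s^{-2},\qquad J=\lceil M/\beta\rceil,\qquad\eta'=\beta/(4J),\qquad\mu_j=\epsilon^{-2j\eta'}\mu_0.$$

Then $\mu_j\le\epsilon^{-2\beta}\mu\le\epsilon^{-5}$ for $j\le J$. Suppose that $j<J$, that $2^{-j}g_0\le g_j\le g_0$, and that the degree, variation and circulation of $g_j$ are at most $\mu_j$. Apply Proposition 1.2 to $g_j$, with exponent $\eta'$, to obtain $F_j$ and $\Phi_j$. Define

$$g_{j+1}=g_j-s(1-s)g_{F_j}.$$

Since $sg_{F_j}\le\epsilon^{\beta/2}g_j$, we have $g_j/2\le g_{j+1}\le g_j$. For unit $u$, Lemma 1.1 gives $\|\partial_udF_j\|_{g_j}\le C\epsilon^{-2\eta'}\mu_j$. As in Proposition 1.1, it follows that

$$\pm s\,\partial_ug_{F_j}\le C\epsilon^{-\eta'}\mu_j\,g_j,\qquad s\,[g_{F_j}(u,\cdot)]_{g_j}\le C\epsilon^{-\eta'}\mu_j.$$

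Thus the degree, variation and circulation of $g_{j+1}$ are at most $C\epsilon^{-\eta'}\mu_j\le\mu_{j+1}$, and the induction continues.

By (1.10),

$$(1-s)g_{\Phi_j}=g_j-sg_{j+1}+O(\epsilon^M).$$

These identities telescope. The map $\Phi'=\bigoplus_{j<J}\sqrt{s^j(1-s)}\,\Phi_j$ has degree at most $\epsilon^{-4\beta}\mu$, and

$$g_{\Phi'}=g_0-s^Jg_J+O(\epsilon^M)=g_0+O(\epsilon^M).$$

The last error has degree at most $2\epsilon^{-4}$, so its $C^{n+5}$ norm is $O(\epsilon^3)$. Therefore

$$g-g_{\Phi'}=\tfrac12\epsilon^2(I+R),\qquad\|R\|_{C^{n+5}}=O(\epsilon).$$

Lemma 1.2 provides $\Phi''$ with metric $I+R$. The map $\Phi=(\Phi',\epsilon\Phi''/\sqrt2)$ generates $g$ exactly.

Since $\|d\Phi'\|_g\le1$, Lemma 1.1 gives $\|\partial_ud\Phi'\|_g\le C\epsilon^{-4\beta}\mu$ for unit $u$. Also $\epsilon\|\partial_u\partial_v\Phi''\|\le C\epsilon|v|\le C|v|_g$. This proves (1.7). If $\deg g\le\nu$, then $\deg\Phi\le2\epsilon^{-4\beta}\mu+2$, which proves (1.8). ■

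# Part 2: Nearly Invariant Kernels

## 1.7 Overview

A kernel which is exactly invariant along some vector fields is also invariant along their commutators. This is why Burges (1999) must complete a system of symmetries before solving for the kernel, and why the completed system may leave only constant solutions. One can instead ask for approximate invariance, as Schölkopf et al. (1998) do by means of a penalty term. Here we do so by prescribing the metric.

Let $\bar g$ be a fixed smooth positive semidefinite tensor, whose null directions are those to be ignored. Put

$$g_\epsilon=\bar g+\epsilon^2I.$$

A kernel with this metric has sensitivity $\epsilon$ in the null directions, and keeps the prescribed sensitivity in the others. We write $B(\epsilon)$ for $\Lambda(g_\epsilon)$. If $\bar g$ is a trigonometric polynomial, every statement below also holds with $B(\epsilon)=D(g_\epsilon)$. Constants may now depend on $\bar g$, and $\epsilon$ tends to zero.

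## 1.8 Complete and Incomplete Symmetries

**Definition 1.3** A *symmetry* is a smooth vector field $V$, defined on an open set, with $\bar gV=0$. The symmetries are *complete* if the commutator of any two is again a symmetry.

**Theorem 1.2**

(i) In all cases, $B(\epsilon)\le\epsilon^{-2-o(1)}$.

(ii) If the symmetries are not complete, then $B(\epsilon)\ge c\epsilon^{-2}$.

(iii) If they are complete and $\bar g$ has constant rank, or if $n=2$, then $B(\epsilon)\le\epsilon^{-1-o(1)}$.

(iv) If the Lie derivative $\mathcal L_V\bar g$ is nonzero for some symmetry $V$, then $B(\epsilon)\ge c\epsilon^{-1}$.

For example, $\bar g=(2+\cos x_2)\,dx_1^2$ satisfies both (iii) and (iv).

**Proof** Write $g=g_\epsilon$. For each $\eta$, Theorem 1.1 applies with a bounded $\nu$. A nonnegative function on the line satisfies $|f'|^2\le2\|f''\|_\infty f$. Applied to $g(v,v)$, this shows that $x\mapsto|v|_{g(x)}$ has Lipschitz constant at most $C|v|$. In particular, $\gamma\le C/\epsilon$.

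(i) Eq. (1.5) gives $\Omega\le C\epsilon^{-2}$.

(ii) Choose symmetries $V,W$, a unit vector $u$, and a point at which $\bar g(u,[V,W])\ne0$. The form $\bar g(u,\cdot)$ annihilates $V$ and $W$, and differs from $A=g(u,\cdot)$ by a closed form. Hence $dA(V,W)=-\bar g(u,[V,W])$. Since $|V|_g$ and $|W|_g$ are $O(\epsilon)$, Eq. (1.3) gives $\Omega\ge c\epsilon^{-2}$. Now use Theorem 1.1 with $\eta=1/2$.

(iii) Consider a loop of $g$-length $\ell$ and Euclidean length $\ell_0$. Since $\ell_0\le\ell/\epsilon$, it is enough to prove that, for unit $u$,

$$\left|\oint g(u,\cdot)\right|\le C\ell_0\ell.\tag{1.15}$$

This is immediate if $\ell_0$ is bounded below.

In the complete case of constant rank, Frobenius' theorem gives finitely many charts in which $\bar g=\sum\bar g_{ab}\,d\phi_a\,d\phi_b$, with $(\bar g_{ab})$ uniformly positive definite. A short loop lies in one chart. There $\bar g(u,\cdot)=\sum f_a\,d\phi_a$, where the $f_a$ are Lipschitz and $\int|d\phi_a|\le C\ell$. Subtracting constants from the $f_a$ gives (1.15). The term $\epsilon^2u\cdot dx$ contributes nothing.

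Now let $n=2$. At a point $x_0$ of the loop, suppose that $g_{11}\ge g_{22}$, and put $\sigma^2=g_{11}(x_0)$. If $\ell_0\ge c\sigma$, then $|u|_g\le C\ell_0$ along the loop, and (1.15) follows.

Otherwise the loop lies in the disc of radius $c\sigma$ about $x_0$. By the Lipschitz bound above, the tensor $\sigma^{-2}g(x_0+\sigma y)$ is bounded in $C^3$ on a disc of fixed radius, and its first diagonal entry is bounded below there. Label each integral curve of $g_{11}dx_1+g_{12}dx_2=0$ by the value $\phi$ of $x_1$ at which it meets the horizontal line through $x_0$. If $c$ is small, then on our disc

$$\tfrac12\le\partial_1\phi\le2,\qquad|\nabla\phi|\le C,\qquad|\nabla^2\phi|\le C/\sigma.$$

Completing the square gives

$$g=a^2d\phi^2+b^2dx_2^2,\qquad a^2=g_{11}/(\partial_1\phi)^2,\qquad b=\min_{|t|\le C}|(t,1)|_g.$$

Thus $g(u,\cdot)=a^2\partial_u\phi\,d\phi+u_2b^2dx_2$. The first coefficient has Lipschitz constant at most $C\sigma$, and $\int|d\phi|\le C\ell/\sigma$. The first term therefore satisfies (1.15). The function $b$ is uniformly Lipschitz. If $b_0$ is its minimum on the loop, then

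$$\left|\oint b^2dx_2\right|\le\int2(b-b_0)\,b\,|dx_2|\le C\ell_0\ell.$$

(iv) Choose a fixed segment, with unit direction $u$, on which $(\mathcal L_V\bar g)(u,u)$ does not vanish. If $g_\Phi=g$, then

$$(\mathcal L_Vg)(u,u)=2\langle\partial_u(V\Phi),\partial_u\Phi\rangle,\qquad\|V\Phi\|=\epsilon|V|.$$

Integration by parts along the segment gives $c\le C\epsilon(1+\|\partial_u^2\Phi\|_\infty)$. The last norm is bounded by $C\Lambda(\Phi)$, and also by $C\deg\Phi$. ■

## 1.9 A Detailed Example: One Symmetry, Many Exponents

Constant rank cannot be dropped from (iii) when $n=3$. Take integers $0\le a<b$, and put

$$s=\sin x_1,\qquad\theta=dx_3+s^{a+1}dx_2,\qquad\bar g=\theta^2+s^{2b}dx_2^2.$$

The symmetries are the multiples of $\partial_1$, so they are complete. We claim that $\Omega(g_\epsilon)$ has order $\epsilon^{a/b-2}$.

For the lower bound, choose a point where $s^b=\epsilon$. There the vectors $v=e_1$ and $w=e_2-s^{a+1}e_3$ have $g_\epsilon$-length $O(\epsilon)$, while $|d\theta(v,w)|\ge c\epsilon^{a/b}$. Apply (1.3) to $g_\epsilon(e_3,\cdot)=\theta+\epsilon^2dx_3$.

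For the upper bound, we need only consider contractible loops, since the others satisfy (1.15). Put $f=(s^{2b}+\epsilon^2)^{1/2}$, so that $\int f|dx_2|\le\ell$. Let $s_0$ be a value of $s$ of least modulus on the loop. Then $|s^j-s_0^j|\le j|s|^{j-1}\ell_0$ along the loop. Since $|s|^a\le\epsilon^{a/b-1}f$ and $|s|^{2b-1}\le f$,

$$\left|\oint\theta\right|\le C\epsilon^{a/b-1}\ell_0\ell,\qquad\left|\oint s^{2b}dx_2\right|\le C\ell_0\ell.$$

The function $\theta(u)$ is bounded and Lipschitz, so $|\oint\theta(u)\theta|\le C|\oint\theta|+C\ell_0\ell$. Together with $\ell_0\le\ell/\epsilon$, these estimates prove the claim.

Since $\gamma\le C/\epsilon$, Theorem 1.1 now gives

$$B(\epsilon)=\epsilon^{-(2-a/b)+o(1)}.$$

Every rational exponent in $(1,2]$ thus occurs with a single symmetry direction.

## 1.10 Discussion

We have shown that variation and circulation determine the bandwidth of a smooth metric, up to a factor smaller than any power of its condition number. Commutators, which obstruct exact invariance, become a quantitative cost for approximate invariance. A kernel can remain sensitive to $[V,W]$ while nearly ignoring $V$ and $W$, but the exponent of its bandwidth is then 2.

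Several questions remain. We do not know whether the factor $\epsilon^{-\eta}$ can be replaced by a constant. Eq. (1.8) determines the degree only when circulation dominates the other two terms. We have not tried to reduce the dimension of the feature space, and our constants depend on $n$. Finally, these results concern the representation of a metric; they make no claim about generalization performance.

## 1.11 Appendix

**Proof of Proposition 1.3:**

We work on the large torus, where (1.11) holds. Its side, and all the levels we use, lie between fixed powers of $\epsilon$. Thus Lemma 1.1 applies to $g$ and to $h_\tau$ for every $N\ge\delta$. A translation of length at most 1 changes lengths in these metrics by a factor less than 2. By (1.5), a form which is negligible in $C^1$ is negligible in both norms (1.2).

We first transfer circulation bounds from $g$ to the levels.

**Lemma 1.3**

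(a) We have $\|\theta_{\tau,i}\|_\tau+[\theta_{\tau,i}]_\tau\le C$, and $\theta_{\tau,i}-P_1\theta_{\tau,i}$ is negligible in $C^1$.

(b) Suppose that $[A]_g\le1$, $\|A\|_g\le\tau$, and $\|\partial_uA\|_g\le\tau$ for all unit $u$. Then $\tilde A=A\circ(I-h_\tau)$ satisfies $\|\tilde A\|_\tau+[\tilde A]_\tau\le C\tau^2$.

**Proof** Lemma 1.1 gives $\pm\partial^\alpha g\le C\delta^{|\alpha|}g$. Write $h_\tau=I-\tau^2T$, with $T=(g+\tau^2I)^{-1}$. Its derivatives are sums of products $\pm\tau^2T(\partial^{\alpha_1}g)T\cdots(\partial^{\alpha_j}g)T$. Since $\|T^{1/2}(\partial^\alpha g)T^{1/2}\|\le C\delta^{|\alpha|}$ and $\tau^2T\le I$, we get $\|\partial^\alpha h_\tau\|_\infty\le C\delta^{|\alpha|}$. The last assertion of (a) follows from (1.9).

For a constant vector $w$, put $\omega=g(w,\cdot)$. Then $\partial_vg(w,w)=d\omega(v,w)+(\partial_wg)(w,v)$. Since $\gamma,\Omega\le1$, Eq. (1.3) gives

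$$\big|\partial_v|w|_g\big|\le9|w|\,|v|_g.\tag{1.16}$$

Let $c$ be a loop parameterized by $[0,1]$, with $h_\tau$-length $\ell$. Split its velocity as $\dot c=e+v$, where $e=h_\tau\dot c$. At $c(t)$,

$$gv=\tau^2e,\qquad|e|\le|\dot c|_{h_\tau},\qquad|v|_g\le\tau|\dot c|_{h_\tau}.$$

These inequalities prove the bounds on $\|\cdot\|_\tau$. They also prove the circulation bounds for loops with $\ell\ge1/64$. Assume that $\ell<1/64$, and put

$$\tilde c(t)=c(t)-\int_0^te,\qquad w=\int_0^1e,\qquad a=|w|_{g(c(0))}.$$

Then $|\tilde c-c|\le\ell$ and $|w|\le\ell$. The path $\tilde c$ has velocity $v$, and $g$-length at most $2\tau\ell$. Close it by the straight segment with displacement $w$. The resulting loop $\Gamma$ has $g$-length at most $2\tau\ell+2a$.

By (1.16), $|w|_g\le2(a+\tau|w|)$ at all points within Euclidean distance 1 of $\tilde c$. Hence $\int_{\tilde c}\omega$ differs by at most $4\tau\ell^2(a+\tau|w|)$ from

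$$\int_0^1g_{c(t)}(w,v)\,dt=\tau^2|w|^2.$$

The segment contributes at least $a^2/4$ to $\oint_\Gamma\omega$. On the other hand, $\Omega\le1$ gives

$$\oint_\Gamma\omega\le|w|(2\tau\ell+2a)^2\le8\tau^2\ell^2|w|+a^2/8.$$

Thus $\tau^2|w|^2+a^2/8\le12\tau\ell^2(a+\tau|w|)$, and so

$$a+\tau|w|\le C\tau\ell^2.\tag{1.17}$$

Since $\oint_c\theta_{\tau,i}=w_i$, this proves (a).

For (b), the integral $\oint_c\tilde A=\int_0^1A_{c(t)}(v)\,dt$ differs from $\int_{\tilde c}A$ by at most $2\tau^2\ell^2$. Using $\Gamma$ and the segment, we bound $|\int_{\tilde c}A|$ by $(2\tau\ell+2a)^2+2\tau a$. By (1.17), this is at most $C\tau^2\ell^2$. ■

Next we show that a form of bounded circulation is nearly exact near any point. The construction is that of the action potential of Mañé (1997).

**Lemma 1.4** Suppose that $[A]_h\le1$. Given a point $z$ and $r>0$, put $f=r+\mathrm{dist}_h(\cdot,z)$. There is a Lipschitz function $\phi$ on the torus with $|d\phi-A|_h\le Cf$ almost everywhere.

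**Proof** We claim that $|\oint A|\le C_0\int f\,ds$ for every loop, where $ds$ is $h$-arclength. Cut the loop at successive points $x_i$, so that the arc starting at $x_i$ has length $f(x_i)/2$, except that the last arc may be shorter. On that arc, $f$ lies between $f(x_i)/2$ and $3f(x_i)/2$.

If there is only one arc, the claim follows directly from $[A]_h\le1$. Otherwise join each $x_i$ to $z$ by a shortest path. This splits the integral into integrals over loops of length at most $3f(x_i)$, so $|\oint A|\le9\sum f(x_i)^2$. Each full arc contributes at least $f(x_i)^2/4$ to $\int f\,ds$. The last term of the sum is at most $9/4$ times the preceding one. The claim follows.

Define $\phi(x)$ as the infimum of $\int(A+C_0f\,ds)$ over paths from $z$ to $x$. It is finite by the claim. For every path from $x$ to $y$, we have $\phi(y)-\phi(x)\le\int(A+C_0f\,ds)$. Applying this to short segments, in both directions, proves the lemma. ■

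We now glue these functions together. As in Lipschitz extension (Lee and Naor, 2005), we use a partition of unity which loses only the logarithm of the number of its members.

**Lemma 1.5** Fix $b\ge1$. Suppose that $\deg A\le b$ and $\|A\|_\tau+[A]_\tau\le1$. There is a form $\hat A$ of degree at most $2b$, with a factorization of size $C\delta^{-4}$ at level $\tau$, such that

$$\|A-\hat A\|_\tau\le CL\delta^2,\qquad[A-\hat A]_\tau\le CL.$$

**Proof** Put $h=h_\tau$ and $r=\delta^2$. Let $Z$ be a maximal $r$-separated set for $\mathrm{dist}_h$. Since $h\le I$, it is also $r$-separated in the Euclidean sense, so $|Z|\le\epsilon^{-C}$.

For $z\in Z$, take $f_z$ and $\phi_z$ from Lemma 1.4. Mollify both by a nonnegative bump of Euclidean radius $r$, keeping the same names. Over such a distance $f_z$ changes by at most $r$, and hence by at most a factor 2. By Lemma 1.1, the same mollification changes $A$, and each of its derivatives, by $O(r)$ in $\|\cdot\|_h$. Consequently

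$$f_z\ge r,\qquad\min_zf_z\le3r,\qquad|\partial^\alpha df_z|_h\le Cr^{-|\alpha|},\qquad|\partial^\alpha(d\phi_z-A)|_h\le Cr^{-|\alpha|}f_z.$$

Put $\chi_z=e^{-f_z/r}/\sum_ye^{-f_y/r}$. Then $\chi_z\le e^{3-f_z/r}$. Treating separately the terms in which $f_z$ exceeds a large multiple of $Lr$, we obtain

$$\sum_z\chi_zf_z^j\le C_j(Lr)^j.\tag{1.18}$$

Moreover, $d\log\chi_z=-r^{-1}(df_z-\sum_y\chi_y\,df_y)$. Induction on $|\alpha|$, using $h\le I$, gives

$$|\partial^\alpha d\log\chi_z|_h\le Cr^{-1-|\alpha|}.\tag{1.19}$$

Let $E=\sum_z\chi_z\,d\phi_z$. By (1.18), $\|E-A\|_h\le CLr$. Thus $|\oint(E-A)|\le CL\ell^2$ on loops of $h$-length $\ell\ge r$. On a shorter loop, based at $x_0$, write

$$\oint E=\oint\sum_z\big(\chi_z-\chi_z(x_0)\big)(d\phi_z-A).$$

By (1.19), $|\chi_z-\chi_z(x_0)|\le C(\ell/r)\chi_z$ along the loop. Eq. (1.18) then gives $|\oint E|\le CL\ell^2$. Hence $[E-A]_h\le CL$.

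The unit vector $\psi=(\sqrt{\chi_z}\,e^{i\phi_z})_{z\in Z}$ satisfies $\langle i\psi,d\psi\rangle=E$. The derivative bounds above give

$$|\partial^\alpha d\psi_z|_h\le Cr^{-1-|\alpha|}(1+f_z)^{1+|\alpha|}\sqrt{\chi_z}.$$

By (1.18), it follows that $\|\partial^\alpha d\psi\|_h\le Cr^{-1-|\alpha|}$. By (1.9), the map $q=P_{r^{-2}}\psi$ differs from $\psi$ negligibly in $C^2$. Set

$$\hat A=P_b\langle iq,dq\rangle.$$

Since $P_bA=A$, Lemma 1.1 gives both estimates for $A-\hat A$.

Finally, $\hat A=\langle\tilde p,d\tilde q\rangle$, where $\tilde p$ and $\tilde q$ take values in $L^2(\mathbf R^n;\mathbf C^Z)$ and are defined by

$$\tilde q(x)(t)=|\rho(t)|^{1/2}q(x-t/b),\qquad\tilde p(x)(t)=i\,\mathrm{sgn}(\rho(t))\,\tilde q(x)(t).$$

These maps are bounded by $C$ and have degree at most $2\delta^{-4}$. The translation estimate in the proof of Lemma 1.1 bounds $\|d\tilde p\|_h$ and $\|d\tilde q\|_h$ by $C/r$. ■

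The error in Lemma 1.5 is small, but its circulation need not be. We recover smallness in both norms by passing to a lower level.

Let $A$ be as in Lemma 1.5, and put

$$\sigma=\delta\tau,\qquad A'=A-\hat A,\qquad a_i=A'(e_i).$$

Since $\partial_va_i=dA'(v,e_i)+(\partial_iA')(v)$, Eq. (1.3) and Lemma 1.1 give

$$\|a_i\|_\infty\le CL\delta^2,\qquad\|da_i\|_\sigma\le\|da_i\|_\tau\le CL.\tag{1.20}$$

By Lemma 1.3(a), we may apply Lemma 1.5 at level $\sigma$ to a constant multiple of $P_1\theta_{\sigma,i}$. This gives forms $W_i$ of bounded degree, with factorizations of size $C\delta^{-4}$ at level $\sigma$, such that

$$\|\theta_{\sigma,i}-W_i\|_\sigma\le CL\delta^2,\qquad[\theta_{\sigma,i}-W_i]_\sigma\le CL.\tag{1.21}$$

Since $A'\circ h_\sigma=\sum_ia_i\theta_{\sigma,i}$, we have

$$A=\Big(\hat A+\sum_ia_iW_i\Big)+\Big(A'\circ(I-h_\sigma)+\sum_ia_i(\theta_{\sigma,i}-W_i)\Big).$$

Call the first bracket $G$. If $W_i=\langle p,dq\rangle$, then $a_iW_i=\langle a_ip,dq\rangle$. Passing from level $\sigma$ to level $\tau$ multiplies the norms of differentials by at most $1/\delta$. By (1.20), concatenation therefore gives a factorization of $G$ of size $C\delta^{-5}$ at level $\tau$.

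The second bracket equals $A'-\sum_ia_iW_i$, so it has bounded degree. By (1.12) and Lemma 1.1,

$$[A']_g\le CL/\tau^2,\qquad\|A'\|_g,\ \|\partial_uA'\|_g\le CL\delta^2/\tau.$$

Thus Lemma 1.3(b) applies at level $\sigma$ to $\tau^2A'/(CL)$. It bounds both level-$\sigma$ norms of $A'\circ(I-h_\sigma)$ by $CL\delta^2$. By (1.4), (1.20) and (1.21), both norms of the remaining sum are at most $CL^2\delta^2$. We have shown that

$$A=G+CL^2\delta^2A^+,$$

where $A^+$ satisfies the hypotheses of Lemma 1.5 at level $\delta\tau$, with a larger constant $b$.

Start from a constant multiple of $P_1\theta_{\tau,i}$, and repeat this step a fixed number $J$ of times. Since every level metric is at most $I$, we obtain, in the uniform norm,

$$P_1\theta_{\tau,i}=\sum_{j<J}C_jL^{2j}\delta^{2j}G_j+O(L^{2J}\delta^{2J}).$$

Here $G_j=\langle p_j,dq_j\rangle$ is a factorization of size $C\delta^{-5}$ at level $\delta^j\tau$. By (1.12),

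$$\delta^{2j}G_j=\langle\delta^jp_j,\,d(\delta^jq_j)\rangle$$

is a factorization of the same size at level $\tau$. The whole sum therefore has a factorization of size $CL^{2J}\delta^{-5}$ at level $\tau$.

Choose $J$ so that $\delta^J\le\epsilon^{4M}$; it depends only on $M$ and $\eta$. For small $\epsilon$, the size is at most $\delta^{-6}$. The total error, including the negligible difference between $\theta_{\tau,i}$ and $P_1\theta_{\tau,i}$, is at most $\epsilon^{4M}$. ■
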